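\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{theorem}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:}\\}{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\operatorname{out}}

\title{One overlap makes the stability of exhaustive\\ traffic control undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an isolated intersection with vehicle-actuated, exhaustive control, where a flow may belong to several groups. Arrivals are Poisson and headways have a finite fourth moment. The groups are visited in a fixed cyclic order, without maximum green times, and a phase ends when the flows that are about to turn red are empty. If no flow stays green from one phase to the next, stability is equivalent to the feasibility of an explicit system of linear inequalities. A single such overlap per cycle changes the answer completely. Every effectively $F_\sigma$ subset of a cube is the stability region of a signal plan with one overlap, for arrival rates that are rational functions on the cube and have an arbitrarily small volume-to-capacity ratio. For constant headways no other sets occur. In particular, there is a fixed plan for which stability is undecidable and, with constant headways, no algorithm can bound the mean delays. The plans are large, and give each flow at most two green periods per cycle.
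\end{abstract}

\section{Introduction}

The first thing one needs to know about a traffic signal is how much traffic it can handle. Formulas for the mean delay are built around the answer, since they must diverge where the intersection saturates. For a vehicle-actuated signal that clears each queue before turning it red, the usual answer is found by selecting the critical flows and adding their flow ratios. The present paper determines what becomes of this answer when a flow can be served in more than one phase.

The analysis of such \emph{exhaustive} control goes back to Darroch, Newell and Morris \cite{darroch}, who treat two crossing streams. Newell and Osuna \cite{newell} let opposite streams share a green period. Boon, Adan, Winands and Down \cite{boon} consider any number of disjoint groups of flows. Their stability condition is that the largest flow ratios of the groups add up to less than one, and their heavy-traffic limits and delay approximations rest on these dominant flows. They single out flows belonging to several groups as a practically desirable extension, and note that it is then unclear which flows are dominant. If only one flow is served at a time, repeated visits cause no difficulty: the model is a periodic polling system, whose stability condition is known \cite{fricker}.

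For queueing \emph{networks}, Kumar and Seidman \cite{kumar} showed that clearing policies can be unstable below capacity. Gamarnik \cite{gamarnik} proved that stability is undecidable for a class of generalised priority policies. Gamarnik and Katz \cite{katz} did so for static priorities, using deterministic arrivals and services, finite buffers, some zero service times and a prescribed initial state. Recently, Baeumer and Kresin \cite{baeumer} proved undecidability of stationarity for a class of nonlinear Hawkes processes, which requires control of Poisson fluctuations and of all initial states. An isolated intersection looks much tamer than these models. It has no routing, its arrival streams are independent of each other and of the state, and the order of its phases is fixed.

The goal of this paper is to settle the stability question for flows in several groups, under Poisson arrivals. The decisive feature turns out to be an \emph{overlap}: a flow that keeps its green light from one phase into the next, so that the controller need not wait for it in the first of the two. We make two contributions. Firstly, for plans without overlaps we give a necessary and sufficient condition, which can be checked in polynomial time. Secondly, and mainly, we show that one overlap is enough to produce any stability region that can be described as an effective countable union of closed sets. Here the arrival rates are rational functions of a parameter, and the region is a set of parameter values. For constant headways this is an exact characterisation, and further overlaps give no further regions. As a consequence, there is an intersection that is stable precisely when its parameter is a rational number, and there is a fixed signal plan for which no algorithm can decide stability from the arrival rates. The plans involved are far larger than real ones. They show that neither the stability condition nor the delay approximations of \cite{boon} have a counterpart that is valid for all plans.

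The simulation of counter machines by piecewise linear maps, used below, is classical \cite{blondel,koiran,siegelmann}, and counter machines were brought to queueing theory in \cite{gamarnik}. That fluctuations can stabilise a system whose fluid model does not drain was shown by Bramson \cite{bramson}. Our proof adds two constructions. One is a plan with a single overlap whose fluid model follows a prescribed nonnegative, homogeneous, piecewise linear recurrence exactly, from every initial state. The other is a timer, started by the random fluctuations, that restarts the computation before these fluctuations can corrupt it.

The paper is organised as follows. Section \ref{model} contains the model and the two main theorems. Section \ref{nooverlap} treats plans without overlaps, and Section \ref{oneoverlap} constructs plans with one overlap. In Section \ref{recurrence} we choose the recurrence, and in Section \ref{original} we pass from the fluid model to the stochastic one. Section \ref{examples} gives examples and consequences, and Section \ref{conclusions} concludes.

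\section{Model description and notation}\label{model}

The intersection has $N$ flows. Vehicles arrive in flow $i$ according to a Poisson process with rate $\rho_i\in(0,1)$. The departure headways are positive and i.i.d., with mean 1 and a finite fourth moment, so $\rho_i$ is also the flow ratio. All arrival processes and headways are independent. We write $a_i=\rho_i/(1-\rho_i)$.

A \emph{plan} is a cyclic sequence of nonempty groups of flows $S_1,\dots,S_M$, with indices taken modulo~$M$. Each flow belongs to at least one group, but not to all of them. During phase $n$ the flows in $S_n$ are green. The phase ends as soon as all flows in $S_n\setminus S_{n+1}$ are empty, which may be immediately. It is followed by a switch-over time of length 1, during which only the flows in $S_n\cap S_{n+1}$ are green. An \emph{overlap} is a pair $(i,n)$ with $i\in S_n\cap S_{n+1}$. As in \cite{boon}, a flow that is empty during green stays empty until it turns red, because new vehicles pass without delay. The \emph{volume-to-capacity ratio} is
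\[
L=\min\Big\{\sum_n\gamma_n:\ \gamma\geq0,\ \sum_{n:\,i\in S_n}\gamma_n\geq\rho_i\text{ for all }i\Big\}.
\]
For disjoint groups this is the sum of the dominant flow ratios.

A flow is empty when it turns red. After a red period of length $I$, it therefore needs a green time $\tau_i(I)$ which is the sum of a Poisson number, with mean $\rho_iI$, of independent $M/G/1$ busy periods. In particular, $\E[\tau_i(I)]=a_iI$. The length of phase $n$ is
\begin{equation}\label{recursion}
G_n=\max_{i\in S_n\setminus S_{n+1}}\big(\tau_i(I_{i,n})-J_{i,n}\big)^+,
\end{equation}
where $I_{i,n}$ is the length of the latest red period of flow $i$, and $J_{i,n}$ is the time from the end of that period to the start of phase $n$. An empty maximum is 0. Arrivals in flow $i$ since it last turned red have not influenced the signals before phase $n$. Hence each use of \eqref{recursion} involves new, independent copies of the processes $\tau_i$, and the vectors $\G_m\in\R_+^M$ of phase lengths in cycles $m=0,1,\dots$ form a Markov chain. We write $\P_g$ and $\E_g$ when $\G_0=g$, and $|\cdot|$ for the $\ell_1$-norm. Cycle $m$ has length $M+|\G_m|$.

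A cycle with $\G_m=0$ is called \emph{idle}. Requiring that no vehicles arrive in the relevant red periods gives
\begin{equation}\label{idle}
\P_g(\G_1=0)\geq\exp\Big(-(M+|g|)\sum_i\rho_i\Big).
\end{equation}
Let $\sigma_0=\inf\{m\geq1:\G_m=0\}$. The intersection is \emph{stable} if the mean time between idle cycles,
\[
\Theta=\E_0\Big[\sum_{m=1}^{\sigma_0}(M+|\G_m|)\Big],
\]
is finite. By \eqref{idle} and Kac's formula, this is equivalent to the existence of a stationary distribution with a finite mean cycle time. The intersection is \emph{transient} if $\P_0(\sigma_0<\infty)<1$. The mean delay of a flow is the long-run average over its vehicles.

In a plan without overlaps, let $R(i,n)$, for $i\in S_n$, be the set of phases strictly between the previous green period of flow $i$ and phase $n$.

\begin{theorem}\label{lp}
An intersection without overlaps is stable if and only if there is a vector $\gamma\in\R_+^M$ with
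\begin{equation}\label{lpcondition}
\gamma_n>a_i\sum_{l\in R(i,n)}\gamma_l\qquad\text{for all }n\text{ and all }i\in S_n.
\end{equation}
In that case all mean delays are finite.
\end{theorem}

To state the main result, we let the arrival rates depend on a parameter $t\in[0,1]^r$. A \emph{rational family} is a map $t\mapsto\rho(t)\in(0,1)^N$ whose components are rational functions with rational coefficients, with denominators that do not vanish on the cube. Its \emph{stability region} is the set of $t$ for which the intersection is stable. A subset of the cube is \emph{effectively open} if it is the part of the cube covered by a list of open rational boxes that is generated by an algorithm. It is \emph{effectively $F_\sigma$} if its complement is $\bigcap_{n\geq1}U_n$, where the $U_n$ are effectively open and one algorithm generates all their lists.

\begin{theorem}\label{main}
Let $\A\subseteq[0,1]^r$ be effectively $F_\sigma$, and let $\eta>0$.
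\begin{enumerate}
\item[(i)] There are a plan with exactly one overlap and a rational family with $L\leq\eta$ whose stability region is $\A$, for every headway distribution as above. The overlapping flow belongs to three groups, and every other flow to at most two. For $t\in\A$ all mean delays are finite.
\item[(ii)] If $\A$ or its complement is effectively open, then the intersection can in addition be made transient for all $t\notin\A$.
\item[(iii)] Conversely, if the headways are constant, then the stability region of every plan and every rational family is effectively $F_\sigma$.
\end{enumerate}
\end{theorem}

Throughout, $K$ denotes a finite constant whose value may change. It may depend on the plan, the arrival rates and the headway distribution, as may the constants implied by $\O(\cdot)$.

\section{Plans without overlaps}\label{nooverlap}

We begin with two lemmas that hold for all plans. The \emph{fluid model} is obtained from \eqref{recursion} by replacing $\tau_i(I)$ with $a_iI$ and omitting the switch-over times. It maps the phase lengths $g$ of one cycle to the phase lengths $\Psi g$ of the next. The map $\Psi$ is Lipschitz and positively homogeneous.

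\begin{lemma}\label{noise}
For every $m$ there is a constant $K_m$ such that
\[
\E_g\big[|\G_m-\Psi^mg|^4\big]\leq K_m(1+|g|)^2 .
\]
The same bound holds for the deviation of each red time and each clearing time in the first $m$ cycles from its fluid value.
\end{lemma}
\begin{proof}
Busy periods have a finite fourth moment because the headways do. The formula for the fourth central moment of a compound Poisson variable gives $\E[|\tau_i(I)-a_iI|^4]\leq K(1+I)^2$. The times $I_{i,n}$ and $J_{i,n}$ are sums of boundedly many earlier phase lengths and switch-over times, and \eqref{recursion} is Lipschitz in the clearing times and the $J_{i,n}$. The claim follows by induction over the phases.
\end{proof}

The next lemma is a version of the fluid criterion of Dai \cite{dai} in which the number of cycles may grow with the initial state. It is proved in Appendix \ref{apptest}, by a state-dependent drift argument in the spirit of \cite{meyn}.

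\begin{lemma}\label{test}
Suppose that every $g^*\in\R_+^M$ with $|g^*|=1$ has a neighbourhood $V$ and a constant $B$ with the following property. As $x=|g|\to\infty$ with $g/x\in V$, the probability tends to 1 that the chain started in $g$ reaches $\{|\G|\leq x/2\}$ within $B\log x$ cycles, and before $|\G|$ exceeds $Bx$. Then the intersection is stable and all mean delays are finite.
\end{lemma}

By continuity and Lemma \ref{noise}, the property holds at every $g^*$ with $\Psi^mg^*\to0$.

\begin{proof}[Proof of Theorem \ref{lp}]
Without overlaps, \eqref{recursion} reads $G_n=\max_{i\in S_n}\tau_i(I_{i,n})$. If the intersection is stable, the stationary means $\gamma_n=\E[G_n]$ are finite and satisfy
\[
\gamma_n\geq a_i\E[I_{i,n}]\geq a_i\Big(1+\sum_{l\in R(i,n)}\gamma_l\Big).
\]
This gives \eqref{lpcondition}. Conversely, a solution of \eqref{lpcondition} is strictly positive, and the right-hand sides are at most $\beta\gamma_n$ for some $\beta<1$. Induction over the phases shows that $g\leq c\gamma$ implies $\Psi g\leq\beta c\gamma$. Hence $\Psi^mg\to0$ for all $g$, and Lemma \ref{test} applies.
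\end{proof}

\begin{remark}
By scaling, \eqref{lpcondition} is feasible exactly when the linear program $\gamma\geq0$, $\gamma_n\geq1+a_i\sum_{l\in R(i,n)}\gamma_l$ is. For rational rates this can be decided in polynomial time. For disjoint groups \eqref{lpcondition} reads $\gamma_n>\rho_i|\gamma|$, which gives the condition $L<1$ of \cite{boon}.
\end{remark}

\section{Plans with one overlap}\label{oneoverlap}

An overlap introduces a subtraction in \eqref{recursion}. In this section we show how much can be done with one subtraction per cycle.

A \emph{circuit} is a function of finitely many real variables, built from them by finitely many linear combinations and positive parts. The coefficients are affine functions of $t$ with rational coefficients. Maxima, minima and absolute values of circuits are circuits. For fixed $t$, a circuit is Lipschitz and positively homogeneous.

\begin{theorem}\label{realisation}
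Let $\Phi:\R^d\to\R_+$ be a circuit and let $\eta>0$. There are a plan with one overlap, in which the overlapping flow belongs to three groups and all others to at most two, a rational family with $L\leq\eta$, and a linear map $\xi:\R^M\to\R^d$, such that the following holds for every $t$.
\begin{enumerate}
\item[(a)] $\xi(\Psi g)=\big(\xi_2(g),\dots,\xi_d(g),\Phi(\xi(g))\big)$ for all $g\in\R^M_+$.
\item[(b)] $|\Psi g|\leq\frac13|g|+\frac43\Phi(\xi(g))$ for all $g\in\R^M_+$.
\item[(c)] For each $j$ there is a phase $q_j$, not containing the overlapping flow, such that $\xi$ maps the $q_j$th unit vector to the $j$th unit vector times a factor of at least 1.
\item[(d)] For all $B,H>0$ there is a $c>0$ such that $\P_g(|\xi_j(\G_1)|\geq H\sqrt{x})\geq c$ for each $j$, whenever $x=|\xi(g)|$ is sufficiently large and $|g|\leq Bx$.
\end{enumerate}
\end{theorem}

\begin{proof}
Until the proof of (d) we work in the fluid model. Let $g$ describe the previous cycle, and measure time from the end of its first phase. The current cycle starts at $T_0=|g|-g_1$, and its phase $n$ ends at $T_n$. We first describe the components of the plan. A small rational constant $\delta\in(0,1)$ is fixed later.

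\paragraph{Reading.} We say that phase $n$ \emph{reads} phase $p$ with coefficient $a$ if we create a new flow with $a_i=a$ that belongs to $S_n$ and $S_p$ only. Either $p=n$, or the two phases are not cyclically adjacent. Let $\hat T_p$ be the latest end of phase $p$ before the start of phase $n$. It lies in the previous cycle if $p\geq n$, and it is always nonnegative. The new flow makes the demand
\[
G_n\geq a(T_{n-1}-\hat T_p).
\]
If $p\neq n$, it also makes an unwanted \emph{side demand} on $G_p$, which is at most $aT_{p-1}$.

\paragraph{Marks.} Phase $p$ is a \emph{mark} with level $\theta_p\in(0,1]$ if, with all side demands ignored, $G_p\geq\theta_pT_{p-1}$ for all $g$ and $t$. In the final plan a phase $p$ is read by other phases only if it is a mark, and only with coefficients of at most $\theta_p/2$. By induction over the phases, the side demands then have no effect. We ignore them from now on.

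Phase 1 reads itself with coefficient $\delta$, so it is a mark with level $\delta$. Further marks come from the following rule. Suppose that phase $n$ reads with coefficient $a$, and that the interval which it reads contains a mark $p$ of the current cycle. Since $T_{p-1}\leq T_{n-1}/(1+\theta_p)$,
\begin{equation}\label{markrule}
G_n\geq a(T_{n-1}-T_{p-1})\geq\tfrac12a\theta_pT_{n-1}.
\end{equation}
For example, a phase $n>1$ that reads itself with coefficient $\delta$ is a mark with level $\delta^2/2$.

\paragraph{Runs.} A \emph{run} with weights $W_1,\dots,W_k>0$ consists of $k$ consecutive phases. The $l$th of them reads a mark $p_l$ outside the run, with coefficient $W_l/(1+\sum_{j>l}W_j)\leq W_l$. By induction on $k$, a run that starts at time $T$ has total length
\begin{equation}\label{run}
\sum_lW_l\,(T-\hat T_{p_l}).
\end{equation}

\paragraph{Cells.} A \emph{cell} is a block of phases that records a quantity
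\begin{equation}\label{visible}
v=-\sum_{p\in P}c_p\hat T_p,\qquad\sum_{p\in P}c_p=0.
\end{equation}
Here $P$ is a set of marks outside the cell, $1\in P$, and the $c_p$ are affine in $t$. Choose an integer $\beta\geq1+\max_{p,t}|c_p|$ and a small rational $\eps\in(0,1)$. The cell starts with a phase $s$ that reads itself with coefficient $\delta$. Then comes a run that reads each $p\in P$ with weight $\eps(\beta+c_p)$ and ends with phase $q$. It is followed by a run that reads each $p\in P$ with weight $\eps\beta$ and ends with phase $q'$. Both runs read mark 1 last, so $q$ and $q'$ are marks with level $\eps\theta_s/2$ by \eqref{markrule}. By \eqref{run},
\begin{align*}
T_q-T_s&=\eps v+\eps\beta\sum_{p\in P}(T_s-\hat T_p),\\
T_{q'}-T_q&=\eps\beta|P|(T_q-T_s)+\eps\beta\sum_{p\in P}(T_s-\hat T_p).
\end{align*}
With $\lambda=1+\eps\beta|P|$ we obtain
\begin{equation}\label{cell}
\eps v=\lambda(T_q-T_s)-(T_{q'}-T_q)=\lambda(T_{q'}-T_s)-(\lambda+1)(T_{q'}-T_q).
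\end{equation}
The constants in \eqref{cell}, and the levels, do not depend on $t$.

\paragraph{Gates.} A \emph{gate} is a cell followed by one more phase. This phase reads $s$ with coefficient $\eps'\lambda$ and $q$ with coefficient $\eps'(\lambda+1)$, for a small rational $\eps'\in(0,1)$. It is a mark by \eqref{markrule}. Its length is the larger of the two demands, which by \eqref{cell} equals
\[
\eps'(\lambda+1)(T_{q'}-T_q)+\eps\eps'v^+.
\]
Thus $v^+$ has the form \eqref{visible} for all later cells in the cycle.

\paragraph{The overlap.} In the \emph{final gate} the extra phase is split in two. Phase $b=q'+1$ reads $q$ with coefficient $\eps'(\lambda+1)$, and is a mark as before. The flow with coefficient $\eps'\lambda$ now belongs to $S_s$, $S_b$ and $S_{b+1}$. This is the only overlap in the plan. Its side demand on $G_s$ is bounded as before, and
\[
G_{b+1}=\big(\eps'\lambda(T_{q'}-T_s)-G_b\big)^+=\eps\eps'v^+ .
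\]
Next comes the \emph{amplifier}, a run in which every phase reads $b$, with total weight $1/(\eps\eps')-1$. Its coefficients can be made arbitrarily small by using many phases. Let $b'$ be the phase after the amplifier, so that $T_{b'-1}-T_b=v^+$. Phase $b'$ reads 1 with coefficient $\delta/2$. It is a mark with a level depending only on $\delta$, by \eqref{markrule} applied to $s$, and
\begin{equation}\label{amplified}
v^+=\frac{T_{b'}+(\delta/2)T_1}{1+\delta/2}-T_b .
\end{equation}
This again has the form \eqref{visible}, but now the coefficients do not involve $\eps$ or $\eps'$. That is what allows us to feed the result back into the computation.

\paragraph{The plan.} Write $\Phi=v_k^+$, where each of $v_1,\dots,v_k$ is a linear combination of the inputs and of the positive parts of its predecessors. The cycle consists of
\[
\text{phase }1,\quad\text{gates }1,\dots,k,\quad\text{amplifier},\quad\text{phase }b',\quad\text{stores }1,\dots,d,\quad\text{phase }M.
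\]
Gate $k$ is the final gate, the stores are cells, and phase $M$ reads itself with coefficient $\delta$. Define $\xi_j(g)$ as the middle expression in \eqref{cell} for store $j$, divided by $\eps$ and evaluated at the phase lengths $g$. For every cell that precedes store $j$, the number $\xi_j(g)$ has the form \eqref{visible}. We can therefore let gate $l$ record $v_l$, evaluated at the input $\xi(g)$, and let store $j<d$ record $\xi_{j+1}(g)$. Store $d$ records \eqref{amplified}, with $P=\{1,b,b'\}$. No phase reads an adjacent one: every run of a cell follows the phase $s$ and reads mark 1 last, and phases $2$ and $M$ read only themselves.

It remains to choose the constants. We may assume that $\eta\leq1/4$ is rational. Let $M_0$ be the number of phases other than $b+1,\dots,b'-1$. It depends only on the shape of the circuit. Put $\delta=\eta/M_0$. Now treat the stores $d,d-1,\dots,1$, the gates $1,\dots,k$ and the amplifier, in this order. In each, make all coefficients at most $\delta$, and at most half the level of the mark that is read. That level has already been determined, with one exception: store $d$ reads $b$. We choose the $\eps$ of store $d$ without regard to $\theta_b$. At the very end, we replace each of its two phases that read $b$ by a run of phases that read $b$. The total weight of the run is the old coefficient, and each weight is at most $\theta_b/2$. These two phases are not read by any other, and by \eqref{run} the replacement leaves the end times of all other phases unchanged. All requirements now hold, and all coefficients are positive rational functions of $t$.

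\paragraph{Verification.} Every flow has rate less than $\delta$ and belongs to the group of a mark. There are at most $M_0$ marks, so $L\leq\eta$. Property (a) is \eqref{cell} for the stores. Phases $b+1,\dots,b'-1$ have total length $\Phi(\xi(g))$. Before the final replacement, each of the other $M_0$ phases has length at most $\delta(|g|+|\Psi g|)$. Hence $|\Psi g|\leq\Phi(\xi(g))+\frac14(|g|+|\Psi g|)$, which is (b). For (c), take the phase $q$ of store $j$; the factor is $\lambda/\eps$.

For (d), consider the last phase $q'$ of store $j$, and let $i$ be the flow with which it reads mark~1. As $\xi(g)$ does not involve $g_1$, we have $T_0\geq x/K$. So the fluid demand of flow $i$ on this phase is at least $x/K$, and all side demands are at most half of it. By Lemma \ref{noise}, with probability tending to 1 as $x\to\infty$, the actual red time $I$ of flow $i$ is at least $x/K$ and $G_{q'}=\tau_i(I)$. Given the earlier phases, $\xi_j(\G_1)$ is a constant minus $G_{q'}/\eps$. The variable $(\tau_i(I)-a_iI)/\sqrt I$ has a nondegenerate normal limit as $I\to\infty$. Hence the conditional probability that $\tau_i(I)$ avoids a given interval of length $2\eps H\sqrt x$ is bounded away from zero, uniformly in the position of the interval. This proves (d).
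\end{proof}

\section{A recurrence that runs a machine}\label{recurrence}

We now choose $\Phi$. Everything in this section is deterministic.

A \emph{machine} has finitely many control states, counters with values in $\{0,1,\dots\}$, and registers with values in $[0,1]$. In each step, the control state and the set of counters that are zero select a rule. The rule gives the next control state, and changes each counter by $-1$, $0$ or $1$ without making it negative. It may also overwrite a register by $0$, $1$, $v$, $v/2$, $\min(1,v+v')$, $(v-v')^+$, $\min(v,v')$ or $\max(v,v')$, where $v$ and $v'$ are register values. Registers never influence the control, and the machine never stops. Initially the first $r$ registers hold $t$, and all other registers and all counters are zero. One register is the output, and its value after $n$ steps is denoted by $\omega_n=\omega_n(t)$.

Let the vector $y_n$ consist of the indicator vector of the control state after $n$ steps, the numbers $2^{-c}$ for the counter values $c$, and the register values. Its entries lie in $[0,1]$, and $y_0$ is affine in $t$. The following simulation is standard (cf. \cite{koiran,siegelmann}).

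\begin{lemma}\label{simulation}
There is a vector $f$ of nonnegative circuits, independent of $t$, with $f(\alpha y_n)=\alpha y_{n+1}$ for all $\alpha\geq0$ and all $n$.
\end{lemma}
\begin{proof}
At $y=\alpha y_n$, the sum of the control coordinates is $\alpha$. For each counter, $(2\alpha2^{-c}-\alpha)^+$ equals $\alpha$ if $c=0$, and 0 otherwise. Minima of control coordinates, these tests and their complements to $\alpha$ give, for each rule $\pi$, a circuit $\chi_\pi$ that equals $\alpha$ if $\pi$ is selected and 0 otherwise. The update made by $\pi$ is a vector of circuits $f_\pi$, once its constants are multiplied by $\alpha$. Take $f=\sum_\pi\min(\chi_\pi,f_\pi)^+$, coordinatewise.
\end{proof}

We run three copies of the machine. For $Y=(y^1,y^2,y^3)$, put $\mathbf f(Y)=(f(y^3),f(y^1),f(y^2))$, and let $\out(Y)$ be the sum of the three output coordinates. Let the integer $\ell\geq2$ be a Lipschitz constant of $\mathbf f$ in the maximum norm $\|\cdot\|$, and put $\Lambda=\ell^{10}+1$.

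Consider vectors $(u,z,w_0,\dots,w_9,Y)$ with $u\geq0$, and let $D$ be their dimension. For a coordinate $v$ other than $u$, write $\bar v=\min(|v|,2u)$. Define the map $F=(F_0,\dots,F_{D-1})$ by
\begin{equation}\label{F}
\begin{aligned}
u'&=u-\tfrac1{10}\bar w_3+\min\{(2\bar w_3-u)^+,\ \out(\bar Y)\},\\
z'&=\min\{\Lambda\bar z,\ (u-4\bar w_0)^+\},\\
w_0'&=(2\bar z-u)^+,\qquad w_j'=\bar w_{j-1}\quad(j=1,\dots,9),\\
Y'&=\min\{\mathbf f(\bar Y),\ (2u-4\bar w_6)^+\}+\bar w_9\,(y_0,0,0),
\end{aligned}
\end{equation}
where the last minimum is coordinatewise. Its components are circuits, and
\begin{equation}\label{Fbounds}
0.8u\leq F_0\leq4u,\qquad0\leq F_j\leq4u\quad(j\geq1).
\end{equation}

The \emph{unit} $u$ will be comparable to the cycle length. The \emph{timer} $z$ amplifies any disturbance until it reaches $u/2$, and then sends a pulse through $w_0,\dots,w_9$. The pulse first resets the timer. It then raises or lowers $u$ according to the output of the machine, erases the machine, and starts it again. A pulse can be spread over three steps, which is why there are three copies.

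\begin{lemma}\label{pulse}
Start the iteration of $F$ at time 0 with $u=1$, $\frac12\leq|z|\leq1$, $w=0$ and any $Y$. The unit stays in $[0.7,2]$ up to time 13. At that time $z=0$, $w=0$ and $Y=(\alpha_0y_0,y_1,\alpha_2y_2)$ with $\alpha_0,\alpha_2\in[0,1]$. The final unit is at most $0.9$ if $\out(\bar Y)=0$ at times 4, 5 and 6. It is at least $1.18$ if $\out(\bar Y)\geq0.48$ at time 5.
\end{lemma}
\begin{proof}
The unit equals 1 up to time 4. Put $\alpha_2=2|z|-1$ and $\alpha_0=(2(1-4\alpha_2)^+-1)^+$. At times $1,2,3$ the timer equals $1,(1-4\alpha_2)^+,0$, and $w_0$ equals $\alpha_2,1,\alpha_0$. Both vanish afterwards. The pulse $\alpha_2,1,\alpha_0$ occupies $w_3$ at times $4,5,6$, and the unit changes only in the three steps that start at these times. In each of them $u-0.1\leq u'\leq\max(u,2)$. So $u\in[0.7,2]$, and the pulse is never truncated. If the outputs vanish, the unit loses at least $0.1$. If the output at time 5 is at least $0.48$, the unit at time 6 is at least $0.9+0.48-0.1$, and the final unit is at least $1.18$.

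At time 8 we have $w_6=1$, so $Y=0$ at times 9 and 10. The pulse occupies $w_9$ at times $10,11,12$. Hence $Y$ becomes $(\alpha_2y_0,0,0)$, then $(y_0,\alpha_2y_1,0)$, and then $(\alpha_0y_0,y_1,\alpha_2y_2)$.
\end{proof}

\begin{lemma}\label{rest}
Along every trajectory of $F$, either the unit tends to 0, or eventually $z=0$ and $w=0$.
\end{lemma}
\begin{proof}
Once $z=0$ it stays 0, and $w=0$ ten steps later. Suppose therefore that $z_k\neq0$ at all times $k$. Then $\bar w_{0,k}<u_k/4$ for all $k$. As $0.8^3>1/2$, we get $\bar w_{3,k+3}<u_{k+3}/2$, so $u_{k+1}=u_k-\bar w_{3,k}/10$ for $k\geq3$. Suppose that the limit $u_\infty$ is positive. Then $\bar w_{3,k}\to0$, hence $w_{0,k}\to0$, and hence $\limsup z_k\leq u_\infty/2$. The second argument of the minimum defining $z_{k+1}$ tends to $u_\infty$. So $z_{k+1}=\Lambda z_k$ for all large $k$, which is impossible for a bounded positive sequence.
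\end{proof}

Theorem \ref{realisation} produces one new number per cycle. We therefore write the successive vectors one after the other, in \emph{frames} of $D$ numbers. The unit is multiplied by 100, so that the start of a frame can be recognised. For a real sequence $(X_n)$, let
\[
h_m=\frac1{100}\Big(\min\Big\{X_m,\ 2X_m-2\max_{0<|j|<D}|X_{m+j}|\Big\}\Big)^+ .
\]
With $c_0=100$ and $c_j=1$ for $j\geq1$, consider the recurrence
\begin{equation}\label{scalar}
X_n=\sum_{j=0}^{D-1}c_jF_j\big(h_{n-D-j},X_{n-D-j+1},\dots,X_{n-j-1}\big).
\end{equation}
Its right-hand side is a nonnegative circuit $\Phi$ in the last $d=3D$ terms. We call the plan and the rational family given by Theorem \ref{realisation} the \emph{intersection of the machine}.

Split $\xi(g)$ into three frames, and write the last one as $(100u,z,w,Y)$. We call $(u,z,w,Y)$ the \emph{content} of $g$. The state $g$ is \emph{synchronised} if $|g|<2000u$ and
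\begin{itemize}
\item all entries of the last frame except the first are less than $6u$ in absolute value;
\item the first entry of the middle frame exceeds $20u$, and its other entries are less than $10u$ in absolute value.
\end{itemize}

\begin{lemma}\label{sync}
\begin{enumerate}
\item[(i)] Let $g$ be synchronised with unit $u$. Then the content of $\Psi^Dg$ is $F$ applied to the content of $g$. All states within distance $u/K$ of $\Psi^Dg$ are synchronised. Moreover, $|\Psi^jg|<2000u$ and $|\xi(\Psi^jg)|\geq100u$ for $0\leq j\leq D$.
\item[(ii)] For every $g$, either $\Psi^mg\to0$ or some $\Psi^mg$ is synchronised.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(X_1,\dots,X_{3D})=\xi(g)$, and continue the sequence by \eqref{scalar}.

(i) The next $D$ terms involve $h_m$ for $D+2\leq m\leq3D$. Here $h_{2D+1}=u$. All other $h_m$ vanish, because $X_m$ is smaller than the first entry of its frame. By \eqref{Fbounds}, terms with $h_m=0$ contribute nothing, so the new content is as claimed. The new terms are at most $400u$, and Theorem \ref{realisation}(b) gives
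\begin{equation}\label{length}
|\Psi^jg|\leq3^{-j}|g|+800u,\qquad1\leq j\leq D.
\end{equation}
This is less than $1500u$. The new unit lies in $[0.8u,4u]$ and the other new entries are at most $4u$. So all defining inequalities hold at $\Psi^Dg$ with a margin proportional to $u$. Finally, $100u$ is an entry of $\xi(\Psi^jg)$ for $j\leq D$.

(ii) Call $m\geq D$ a \emph{head} if $h_m>0$. Heads are at least $D$ apart. A head $m>2D$ produces the frame $X_{m+D},\dots,X_{m+2D-1}$, whose first entry is at least $80h_m$ and whose other entries are at most $4h_m$. Terms $X_n$ with $n\geq4D$ outside such frames are zero. Hence every head $n\geq4D$ is preceded by the head $n-D$. There is at most one head in $[3D,4D)$. So either the sequence is eventually zero, or the heads from $3D$ onwards form one infinite progression $m_k=m_0+kD$.

In the latter case put $u_k=X_{m_k}/100\geq h_{m_k}$. For $k\geq1$, the other terms at distance less than $D$ from $m_{k+1}$ are at most $5u_k$. So $u_{k+1}\geq u_k/10$ implies $h_{m_{k+1}}=u_{k+1}$, and then $u_{k+2}\geq0.8u_{k+1}$. There are thus two possibilities. If $u_{k+1}<u_k/10$ for all $k\geq1$, then $X_n\to0$. Otherwise $h_{m_k}=u_k$ and $0.8\leq u_{k+1}/u_k\leq4$ for all large $k$, and the conditions on the frames hold from some point on. As in \eqref{length}, the ratio $R_k$ of the norm of the state to its unit at the end of frame $k$ then satisfies $R_{k+1}\leq(R_k/3+800)/0.8$. It eventually drops below 2000, and the state is synchronised. Whenever $X_n\to0$, Theorem \ref{realisation}(b) gives $\Psi^mg\to0$.
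\end{proof}

\section{The original model}\label{original}

In the fluid model, a synchronised state with $z=0$ and $w=0$ keeps its unit for ever, whatever the machine does. In the original model, fluctuations of order $\sqrt u$ start the timer, and it fires after a number of cycles of order $\log u$. We show that the machine is still accurate at that moment.

Fix $t$. A synchronised state is \emph{quiet} if $|z|\leq\Lambda^{-11}u$ and $\|w\|\leq u^{2/3}$. A quiet state is \emph{fresh} if, in addition, $|z|\leq u^{2/3}$ and $\|Y-Y^*\|\leq u^{2/3}$ for some
\[
Y^*=(\alpha_0y_0,\alpha_1y_1,\alpha_2y_2),\qquad0\leq\alpha_0,\alpha_2\leq\alpha_1,\qquad0.49u\leq\alpha_1\leq1.5u .
\]

\begin{lemma}\label{round}
There is a $c>0$ with the following property. From every quiet state with a sufficiently large unit $u$, there is a stopping time $\nu\leq D\log u$ such that, with probability at least $1-u^{-c}$:
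\begin{enumerate}
\item[(a)] $0<|\G_m|\leq5000u$ for $m\leq\nu$, and $\G_\nu$ is fresh with a unit $u'\in[0.6u,2.1u]$;
\item[(b)] if the initial state is fresh and $\omega_n=0$ for all $n\in[c\log u,\log u]$, then $u'\leq0.95u$;
\item[(c)] if the initial state is fresh and $\omega_n=1$ for all $n\in[c\log u,\log u]$, then $u'\geq1.1u$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{step} consists of $D$ cycles, and a subscript $k$ refers to the content after $k$ steps. A step is \emph{good} if each of its cycles is within $u^{3/5}$ of the fluid trajectory started at the beginning of the step. From a synchronised state with unit in $[u/2,3u]$, a step is good with probability $1-\O(u^{-2/5})$, by Lemma \ref{noise}. By Lemma \ref{sync}(i), a good step contains no idle cycle, ends in a synchronised state, and applies $F$ to the content with an error $\O(u^{3/5})$. Put
\[
n=\Big\lceil\frac{\log u}{20\log\ell}\Big\rceil,\qquad\kappa=\inf\{k:|z_k|>u_k/2\},\qquad\nu=D\big(\min(\kappa,2n)+13\big).
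\]

\paragraph{Before the timer fires.} Suppose that the first $k\leq\min(\kappa,2n)$ steps are good. Induction with \eqref{F} shows that each new value of $w_0$ is $\O(u^{3/5})$, that the minimum in the formula for $u'$ vanishes, and that
\begin{equation}\label{before}
\|w_k\|=\O(u^{2/3}),\qquad u_k=u+\O(u^{2/3}\log u),\qquad|z_k|\leq\Lambda^k\big(|z_0|+\O(u^{3/5})\big).
\end{equation}
For $k\geq10$ we even have $\|w_k\|=\O(u^{3/5})$. As long as the steps are good, the last bound in \eqref{before} gives $\kappa>10$. For a fresh initial state it gives $\kappa\geq c\log u$, if $c$ is small.

\paragraph{The timer fires in time.} Let $E_k$ be the event that the first $k$ steps are good and $\kappa>k$. Let $\Delta_k$ be the error made in the timer by step $k+1$, for $k<2n$. On $E_k$, its conditional second moment is at most $K_1u$ for a constant $K_1$. On $E_{k+1}$ we have
\[
z_{k+1}=\Lambda|z_k|+\Delta_k,
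\]
since the other argument of the minimum is $u-o(u)$. Put $\zeta_k=|z_k|/\sqrt u$. By Chebyshev's inequality, on $E_k$ and given the first $k$ steps,
\begin{equation}\label{chebyshev}
\P\big(E_{k+1},\ \zeta_{k+1}<\ell^{10}\zeta_k\big)\leq K_1/\zeta_k^2 .
\end{equation}
Choose $H\geq1$ with $H^2\geq4K_1$, and let $\phi(\zeta)=\min(1,H/\zeta)$. If $\zeta_k\geq H$, then \eqref{chebyshev} bounds the conditional mean of $\phi(\zeta_{k+1})1_{E_{k+1}}$ by $(\ell^{-10}+K_1/H^2)\phi(\zeta_k)\leq\phi(\zeta_k)/2$. If $\zeta_k<H$, we apply Theorem \ref{realisation}(d) to the last cycle of the step. Its conditions hold with probability tending to 1, by Lemmas \ref{noise} and \ref{sync}(i). So $\zeta_{k+1}\geq2H$ with probability at least some $c_1\in(0,1)$, and the conditional mean is at most $1-c_1/2$. Together,
\[
\E[\phi(\zeta_n)1_{E_n}]\leq(1-c_1/2)^n\leq u^{-2c_2}
\]
for some $c_2>0$. It follows that $\P(E_n,\zeta_n<u^{c_2})\leq u^{-c_2}$. If $\zeta_n\geq u^{c_2}$ and each of the next $n$ steps multiplies $\zeta$ by at least $\ell^{10}$, then $|z_{2n}|\geq u$, which excludes $E_{2n}$. Using \eqref{chebyshev} again,
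\[
\P(E_{2n})\leq u^{-c_2}+nK_1u^{-2c_2}.
\]

\paragraph{After the timer fires.} Suppose that $\kappa\leq2n$ and that the first $\kappa$ steps are good. Then $u_\kappa/2<|z_\kappa|\leq u_\kappa+\O(u^{3/5})$. So the content is within $\O(u^{3/5})$ of a vector $(u_\kappa,z,0,Y_\kappa)$ with $u_\kappa/2\leq|z|\leq u_\kappa$. Since $F$ is Lipschitz, 13 further good steps stay within $\O(u^{3/5})$ of the trajectory in Lemma \ref{pulse}, scaled by $u_\kappa$. This gives (a). A first bad step before $\nu$ would start from a synchronised state with unit in $[u/2,3u]$. The total probability of failure is therefore at most $\P(E_{2n})+\O(u^{-2/5}\log u)\leq u^{-c}$, if $c$ is small.

Finally, let the initial state be fresh, and put $Y_k^*=\mathbf f^k(Y^*)$. The entries of $Y_k^*$ lie in $[0,1.5u]$, which is below the truncation levels in \eqref{F} for $k<\kappa$. Hence
\[
\|Y_{k+1}-Y^*_{k+1}\|\leq\ell\,\|Y_k-Y_k^*\|+\O(u^{2/3}),
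\]
and so $\|Y_\kappa-Y_\kappa^*\|=\O(\ell^{2n}u^{2/3})=\O(u^{1/10+2/3})=o(u)$. Up to an error $o(u)$, the final unit can thus be computed from the vector $(u_\kappa,z,0,Y_\kappa^*)$. Along its trajectory the unit is at least $0.8u_\kappa$ and $w_6=w_9=0$ up to time 6, so the machines run undisturbed until then. The output at time $j\leq6$ is
\[
\alpha_0\omega_{\kappa+j}+\alpha_1\omega_{\kappa+j+1}+\alpha_2\omega_{\kappa+j+2}.
\]
All these indices lie in $[c\log u,\log u]$, and Lemma \ref{pulse} gives (b) and (c).
\end{proof}

We call the period up to $\nu$ a \emph{round}. By the strong Markov property, rounds can be concatenated. For instability we also need a way to get started.

\begin{lemma}\label{start}
For all large $u$, the $\P_0$-probability that $\G_1$ is quiet with unit in $[u,1.1u]$ is at least $\exp(-u^2)$.
\end{lemma}
\begin{proof}
Take the two phases from Theorem \ref{realisation}(c) that correspond to the first entries of the middle and the last frame. It suffices that these two entries lie in $[100u,110u]$ and that all other phases have length zero, since then $|\G_1|\leq220u$. So we need two given clearing times to lie in intervals $[v,1.1v]$, with $v$ proportional to $u$, and all other clearing times to vanish. Choose $b>0$ such that a busy period of the flow concerned lies in $[b,1.05b]$ with positive probability. Require exactly $\lceil v/b\rceil$ arrivals during red, each starting such a busy period. Require no arrivals in the other red periods. All red periods then have lengths between 1 and $\O(u)$, so the probability is at least $\exp(-\O(u\log u))$.
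\end{proof}

\begin{theorem}\label{threecases}
For each $t$, the intersection of the machine has the following properties.
\begin{enumerate}
\item[(i)] If $\omega_n=0$ for all large $n$, it is stable and all mean delays are finite.
\item[(ii)] If there are infinitely many $n$ with $\omega_m=1$ for all $m\in[n,2^{2^n}]$, it is not stable.
\item[(iii)] If $\omega_n=1$ for all large $n$, it is transient.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We verify the condition of Lemma \ref{test} at $g^*$, and may assume that $\Psi^mg^*\not\to0$. By Lemmas \ref{sync} and \ref{rest}, some $\Psi^mg^*$ is synchronised with $z=0$ and $w=0$. For $g'$ in a small neighbourhood $V$ of $g^*$, the state $\Psi^mg'$ is synchronised too, and $|z|<\Lambda^{-12}u$ there and in the next ten fluid steps. After these steps $w=0$ exactly. Now let $x=|g|\to\infty$ with $g/x\in V$. By homogeneity and Lemma \ref{noise}, with probability tending to 1, the state $\G_{m+10D}$ is quiet with unit between $x/K$ and $Kx$, and the preceding states have norm $\O(x)$.

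Choose $k$ with $2000\cdot2.1K\cdot0.95^k\leq1/2$, and run $k+1$ rounds. All units stay within constant multiples of $x$. With probability tending to 1, the first round ends in a fresh state and Lemma \ref{round}(b) applies to the others. Then $|\G|\leq x/2$ is reached within $\O(\log x)$ cycles, through states of norm $\O(x)$, as required.

(ii) Take a large $n$ as in the statement, and put $u=2\exp(n/c)$. Start with the event in Lemma \ref{start}, and run consecutive rounds. A successful first round ends in a fresh state with unit at least $\exp(n/c)$. From then on Lemma \ref{round}(c) applies until the unit exceeds $\exp(2^{2^n})$. The probability that any of these rounds fails is at most
\begin{equation}\label{failure}
u^{-c}+\sum_{j\geq0}(0.6\cdot1.1^ju)^{-c}\leq\tfrac12 .
\end{equation}
Successful rounds contain no idle cycles. Since $\xi$ is linear, a state with unit $u'$ has norm at least $u'/K$. Therefore
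\[
\Theta\geq\frac1{2K}\exp\big(2^{2^n}-4\exp(2n/c)\big).
\]
Letting $n\to\infty$ gives $\Theta=\infty$.

(iii) Start as in (ii), with any large $u$. Now Lemma \ref{round}(c) applies to all rounds after the first. By \eqref{failure}, $\P_0(\sigma_0=\infty)\geq\frac12\exp(-u^2)$.
\end{proof}

It remains to program the machine. Call a function $[0,1]^r\to[0,1]$ \emph{simple} if it is built by minima and maxima from affine functions with dyadic coefficients. The next lemma is proved in Appendix \ref{appmachine}.

\begin{lemma}\label{program}
Let an algorithm generate simple functions $\psi_1,\psi_2,\dots$. Then there are a machine and times $n_j$ with $n_{j+1}>2^{2^{n_j}}$, such that $\omega_n(t)=\psi_j(t)$ for all $t$ and $n_j\leq n<n_{j+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Write the complement of $\A$ as $\bigcap_nU_n$. We may assume that the $U_n$ decrease and that their boxes have dyadic corners. Let $d_{n,m}(t)$ be the largest distance, in the maximum norm, from $t$ to the complement in $\R^r$ of a box of $U_n$ listed in the first $m$ steps of the algorithm. It is 0 if no such box has been listed. Put
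\[
\chi_{n,m}=\min(2,\ m\,d_{n,m}),\qquad\psi_{n,m}=\min(1,\ \chi_{n,m+1},\ 2-\chi_{n,m}),\qquad m\geq0.
\]
The $\psi_{n,m}$ are simple. If $t\notin U_n$, they vanish at $t$ for all $m$. If $t\in U_n$, then $\chi_{n,m}(t)$ increases from 0 and eventually equals 2. So $\psi_{n,m}(t)=0$ for large $m$, while $\psi_{n,m}(t)=1$ for the last $m$ with $\chi_{n,m}(t)\leq1$.

List each pair $(n,m)$ once, and apply Lemma \ref{program} to the resulting sequence. A point $t\in\A$ lies in only finitely many $U_n$, so only finitely many terms are nonzero at $t$. At a point $t\notin\A$, infinitely many terms equal 1. Theorem \ref{threecases}(i) and (ii) complete the proof.

(ii) For a single effectively open set $U$, define $d_m$ in the same way. The sequence $\psi_m=\min(1,m\,d_m)$ is eventually 1 at each point of $U$, and vanishes outside $U$. Apply Lemma \ref{program} to $\psi_m$ or to $1-\psi_m$, and use Theorem \ref{threecases}(i) and (iii).

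(iii) With constant headways, the chain started in 0 has integer phase lengths. Busy periods have the Borel distribution, so each transition probability is an explicit finite expression in polynomials and exponentials of $\rho(t)$. Now
\begin{equation}\label{series}
\Theta=\sum_{m\geq1}\E_0\big[(M+|\G_m|)1_{\{\sigma_0\geq m\}}\big]
\end{equation}
can be expanded as a sum over finite paths, whose terms are nonnegative, uniformly computable functions of $t$. We have $\Theta>n$ exactly when some finite partial sum exceeds $n$. Hence the sets $U_n=\{t:\Theta>n\}$ are effectively open, uniformly in $n$. Their intersection is the complement of the stability region.
\end{proof}

\section{Examples}\label{examples}

\subsection*{Example 1: An extra green period}

The plan $\{1,2\},\{3\},\{1\},\{4\}$ has no overlaps. By Theorem \ref{lp} it is stable if and only if
\[
\max(\rho_2,a_1\rho_4)+(1+a_1)\rho_3+\rho_4<1.
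\]
For $\rho_1=\rho_2=\frac12$ this means $2\rho_3+\rho_4<\frac12$. Without the third phase the condition would be $\rho_3+\rho_4<\frac12$. So a second green period can lower the capacity, and $L<1$ is not sufficient even without overlaps.

\subsection*{Example 2: Stability at the rational numbers}

The rational numbers in $[0,1]$ form an effectively $F_\sigma$ set. By Theorem \ref{main} there is an intersection with one overlap, and with $L\leq0.01$, that is stable if and only if its parameter $t$ is rational. Stable and unstable parameter values are both dense.

\subsection*{Example 3: Deciding stability and estimating delays}

Number all programs, and let $\mathrm{Fin}$ be the set of those that print only finitely many symbols. This set is complete for the class $\Sigma^0_2$. In particular, it cannot be decided even with an oracle for the halting problem \cite{soare}.

\begin{corollary}
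There is a fixed plan with one overlap for which no algorithm decides, from rational arrival rates, whether the intersection is stable. For constant headways this problem is $\Sigma_2^0$-complete. Moreover, for constant headways no algorithm returns an upper bound on the mean delays for all rational rates at which this intersection is stable with finite mean delays. This holds even if the algorithm may behave arbitrarily on other inputs.
\end{corollary}
\begin{proof}
Let $U_{k,m}$ be $[0,1]$ if program $k$ prints more than $m$ symbols, and $[0,1]\setminus\{2^{-k}\}$ otherwise. These sets are uniformly effectively open, and their intersection is the complement of $\A=\{2^{-k}:k\in\mathrm{Fin}\}$. For the plan of Theorem \ref{main}, the rational vector $\rho(2^{-k})$ is stable exactly when $k\in\mathrm{Fin}$. For constant headways, stability says that some integer bounds all partial sums of the expansion of \eqref{series}, which is a $\Sigma^0_2$ statement.

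Now let $B$ bound the mean delays, and let $C$ be the stationary cycle time. Groups 1 and $M$ each contain a flow that belongs to no other group. For one of these two flows the red time $I$ has $\E[I]\geq\E[C]/2$. Its vehicles wait at least for the remainder of the red period, so
\[
B\geq\frac{\E[I^2]}{2\E[C]}\geq\frac{\E[C]}8 .
\]
Hence $\P(C\leq16B)\geq\frac12$. By \eqref{idle}, the stationary probability of an idle cycle is at least $\frac12\exp(-16B\sum_i\rho_i)$. Kac's formula gives $\Theta\leq16B\exp(16B\sum_i\rho_i)$. Given an algorithm for $B$, a halting oracle could tell whether it stops on $\rho(2^{-k})$, and if so, whether a partial sum ever exceeds this bound on $\Theta$. That would decide $\mathrm{Fin}$.
\end{proof}

In particular, no computable formula approximates the mean delays of this intersection within a constant factor. Undecidability also does not depend on borderline forms of instability. Apply Theorem \ref{main}(ii) to a union of disjoint small open intervals around the points $2^{-k}$ for which program $k$ halts, chosen to avoid all other powers of $\frac12$. Then stability is undecidable along a family in which every member is either stable or transient.

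\section{Conclusions and topics for future research}\label{conclusions}

For Poisson arrivals we have determined what happens to the stability condition of exhaustive control when flows belong to several groups. Without overlaps it becomes a linear program. With one overlap, every effectively $F_\sigma$ set is a stability region along a rational family, and for constant headways these are all the possibilities. Some questions remain.
\begin{itemize}
\item Most flows in our plans have two green periods per cycle. We do not know whether stability is decidable if each flow has just one, extending over several phases.
\item The overlapping flow belongs to three groups. The case in which overlaps are allowed, but every flow belongs to at most two groups, is open.
\item The construction needs arbitrarily long cycles, and does not apply to signals with maximum green times.
\item Without overlaps, the constraints in \eqref{lpcondition} that become tight at saturation are natural candidates for the dominant flows. They may be a starting point for extending the delay approximations of \cite{boon} to such plans.
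\end{itemize}

\appendix
\section*{Appendix}

\section{Proof of the stability test}\label{apptest}

We prove Lemma \ref{test}. By compactness, one constant $B\geq1$ works for all directions, and the convergence is uniform as $x=|g|\to\infty$. Let $\sigma$ be the first $m$ for which $|\G_m|\notin(x/2,Bx]$ or $m\geq B\log x$. Put $\Delta_m=\G_m-\Psi\G_{m-1}$. By Lemma \ref{noise},
\[
\E_g[|\Delta_\sigma|^4]\leq\sum_{m\geq1}\E_g\big[|\Delta_m|^41_{\{\sigma\geq m\}}\big]=\O(x^2\log x).
\]
We always have $|\G_\sigma|\leq KBx+|\Delta_\sigma|$, and $|\G_\sigma|\leq x/2$ with probability tending to 1. Hence $\E_g[|\G_\sigma|^4]\leq x^4/16+o(x^4)$. Also, $\sum_{m<\sigma}(1+|\G_m|)^2=\O(x^2\log x)$. So there is an $x_0$ such that
\[
\E_g\Big[|\G_\sigma|^4+\sum_{m<\sigma}(1+|\G_m|)^2\Big]\leq|g|^4\qquad\text{for }|g|>x_0 .
\]
Applying this repeatedly, we see that the expected sum of $(1+|\G_m|)^2$ before the first entrance into $\{|g|\leq x_0\}$ is at most $|g|^4$. From any state in that set, the next state has a bounded fourth moment, and by \eqref{idle} it is 0 with a probability bounded away from zero. The expected number of visits to the set before $\sigma_0$ is therefore finite, and
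\begin{equation}\label{second}
\E_0\Big[\sum_{m\leq\sigma_0}(1+|\G_m|)^2\Big]<\infty .
\end{equation}
In particular, $\Theta<\infty$.

A vehicle is delayed only if it arrives in a red period or in the clearing time after it, and then by at most $I+\tau_i(I)$. Given $I$, both this time and the number of such vehicles have second moments $\O((1+I)^2)$. So their expected total delay is $\O((1+I)^2)$. Each red period lies within two consecutive cycles. By \eqref{second} and the renewal-reward theorem, all mean delays are finite. \hfill$\square$

\section{Programming the machine}\label{appmachine}

We prove Lemma \ref{program}. A finite control with counters can execute any algorithm \cite{minsky}. It can therefore issue any computable sequence of register instructions.

By distributivity, a simple function is a maximum of minima of affine functions, each of which may be truncated to $[0,1]$. Write such an affine function as $2^k(v-v')$ with $k\geq0$, where $v$ and $v'$ are combinations of $1,t_1,\dots,t_r$ with nonnegative dyadic coefficients of sum at most 1. The machine computes $v$ and $v'$ by halving and adding. It then forms $(v-v')^+$ and doubles it $k$ times, with truncation at 1. Two more registers hold the running minimum and maximum. A fixed number of registers thus suffices to evaluate all $\psi_j(t)$, without changing the input registers.

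In stage $j$ the machine evaluates $\psi_j(t)$, copies it to the output register at a time $n_j$, and then waits. To time the wait it uses two clock counters alternately. One of them is incremented in every step between $n_{j-1}$ and $n_j$, where $n_0=0$, after which the other takes over. The stopped clock holds $k=n_j-n_{j-1}$, and by induction $2k\geq n_j$. The machine now builds the number $2^{2^{2k}}$ in an empty counter, which takes at least that many steps. It then clears this counter and the stopped clock, and begins stage $j+1$. Hence $n_{j+1}>2^{2^{n_j}}\geq2n_j$, and the output does not change in between. \hfill$\square$

\end{document}
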